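# A Short Proof of the Complexity Bound for Exponential Smoothing of Finite Minimax Problems

Claude

*Autonomous unpublished manuscript*

Pee and Royset showed that the Armijo Gradient Method, applied to an exponential smoothing, minimizes the maximum of $q$ strongly convex functions to within $t$ using $O(q\log q\cdot t^{-1}\log t^{-1})$ work. We give a short proof of their theorem, with the same dependence on every parameter. One identity for the increments of the smoothed function and elementary scalar inequalities replace the analysis of its Hessian. The proof needs neither second derivatives nor bounds on function values. It also covers the cost of the line search, which the original analysis leaves out, if each search starts from the previous stepsize.

**Key Words.** Finite minimax, exponential smoothing, Armijo rule, run-time complexity.

## 1 Introduction

Let $f^j:\mathbb R^d\to\mathbb R$, $j\in\mathbb N$, be smooth functions, and let $Q\triangleq\{1,\dots,q\}$, $q\ge2$. We consider the finite minimax problem

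$$(P)\qquad \min_{x\in\mathbb R^d}\psi(x),\qquad \psi(x)\triangleq\max_{j\in Q}f^j(x).\tag{1}$$

When $(P)$ comes from discretizing a semi-infinite problem, $q$ is large, and it matters how the work of an algorithm grows with $q$.

Smoothing algorithms replace $\psi$ by the exponential penalty function of [1]. For strongly convex $f^j$, the main theorem of Pee and Royset (Theorem 3.1 of [2]) bounds the work that such an algorithm needs to reach tolerance $t$ by

$$c\,\frac{q\log q\,\log\frac{c'}{\delta t}}{(1-\delta)t}.\tag{2}$$

Here $\delta\in(0,1)$ divides the tolerance between optimization error and smoothing error. The proof in [2] starts from a three-term formula for the Hessian of the smoothed function and bounds it from below and above in two lemmas. It then confines the iterates to a bounded set and invokes a linear convergence theorem from [3].

The shortest alternative known to us combines the covariance form of the Hessian bounds (Lemmas 3 and 5 of [4]) with the textbook analysis of backtracking (Section 9.3 of [5]). This route still differentiates the smoothed function twice and estimates matrices. It also needs a region that contains the iterates for all $q$ and all smoothing precisions. The approach of [6], developed for affine functions, rests instead on a dual representation and the strong convexity of the entropy.

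In this paper, we compare an increment of the smoothed function directly with a weighted average of the increments of the $f^j$. The lower comparison bounds the initial error, confines the iterates, and makes each Armijo step a contraction. The upper comparison shows that short steps are accepted. Together they bound the *sum of the stepsizes*, and this sum controls both the number of iterations and the number of line search trials. The whole proof consists of Lemma 2.1, Proposition 3.1, and a few lines under Theorem 3.1. It cites no other result.

The ingredients are known, and our contribution is their use in this proof. The increment identity underlies the "exponentiated softmax" of Carmon, Jambulapati, Jin, and Sidford [7], who use it to design stochastic methods. The scalar inequalities that we apply to it are standard in the analysis of exponential weights; see for example [8]. The passage from a gradient inequality to linear convergence is due to Polyak [9]; see also [5, 10].

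Section 2 proves the comparison. Section 3 proves (2), discusses the line search, and gives a short proof of the rate of convergence theorem in [2].

## 2 Exponential Smoothing

For a precision parameter $p>0$, let

$$\psi_p(x)\triangleq\frac1p\log\sum_{j\in Q}e^{pf^j(x)},\qquad \mu_p^j(x)\triangleq\frac{e^{pf^j(x)}}{\sum_{l\in Q}e^{pf^l(x)}}.\tag{3}$$

The weights $\mu_p^j(x)$ are positive and sum to one. Since the sum in (3) lies between $e^{p\psi(x)}$ and $qe^{p\psi(x)}$,

$$\psi(x)\le\psi_p(x)\le\psi(x)+\frac{\log q}{p}.\tag{4}$$

By the chain rule,

$$\nabla\psi_p(x)=\sum_{j\in Q}\mu_p^j(x)\nabla f^j(x).\tag{5}$$

We write $\psi^*$ and $\psi_p^*$ for the infima of $\psi$ and $\psi_p$.

**Lemma 2.1.** *Let $x,h\in\mathbb R^d$, $\mu^j\triangleq\mu_p^j(x)$, and $\Delta_j\triangleq f^j(x+h)-f^j(x)$. Then,*

$$\sum_{j\in Q}\mu^j\Delta_j\ \le\ \psi_p(x+h)-\psi_p(x)\ \le\ \sum_{j\in Q}\mu^j\big(\Delta_j+p\Delta_j^2\big),\tag{6}$$

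*where the left inequality always holds, and the right one holds if $p|\Delta_j|\le1$ for all $j\in Q$.*

**Proof.** By (3),

$$\psi_p(x+h)-\psi_p(x)=\frac1p\log\sum_{j\in Q}\mu^je^{p\Delta_j}.\tag{7}$$

Concavity of the logarithm gives the left inequality. For the right one, use $\log v\le v-1$ and then $e^u-1\le u+u^2$ for $|u|\le1$. □

## 3 Run-Time Complexity and Rate of Convergence

Given $\alpha\in(0,1)$, we say that a stepsize $\lambda>0$ *passes* at $x$ if

$$\psi_p\big(x-\lambda\nabla\psi_p(x)\big)\le\psi_p(x)-\alpha\lambda\|\nabla\psi_p(x)\|^2,\tag{8}$$

and that it *fails* otherwise. We study Algorithm 3.1 of [2], with its Armijo iteration written out.

**Algorithm 3.1.**

**Data:** $t>0$, $x_0\in\mathbb R^d$.

**Parameters:** $\alpha,\beta,\delta\in(0,1)$.

**Step 1.** Let $p=(\log q)/((1-\delta)t)$.

**Step 2.** For $i=0,1,\dots$, compute $g_i=\nabla\psi_p(x_i)$, and stop if $g_i=0$. Otherwise, find $\lambda_i=\beta^{k_i}$, $k_i\in\mathbb Z$, that passes at $x_i$ and is such that $\lambda_i/\beta$ fails or $\lambda_i=1$. Set $x_{i+1}=x_i-\lambda_ig_i$. □

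Step 2 includes both common forms of the Armijo rule, with and without a cap of one on the stepsize. We keep $d$, $\alpha$, and $\beta$ fixed.

**Assumption 3.1.** *Each $f^j$ is differentiable, and there is an $m>0$ such that, for all $j\in\mathbb N$ and $x,h\in\mathbb R^d$,*

$$f^j(x+h)-f^j(x)\ge\langle\nabla f^j(x),h\rangle+\tfrac m2\|h\|^2.\tag{9}$$

**Assumption 3.2.** *For every ball $B\subset\mathbb R^d$, there is a $K\ge1$ such that every $\nabla f^j$, $j\in\mathbb N$, is $K$-Lipschitz and has norm at most $K$ on $B$.*

**Assumption 3.3.** *One evaluation of $f^j(x)$ or $\nabla f^j(x)$ costs at most $ad^b$, for constants $a,b$ independent of $j$ and $x$.*

The hypotheses in [2] imply these. They require twice continuously differentiable functions with $\nabla^2f^j\succeq mI$, uniform bounds on $f^j$, $\nabla f^j$, and $\nabla^2f^j$ over bounded sets, and the same evaluation cost.

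With unit cost for elementary operations, Assumption 3.3 shows that evaluating $\psi_p$ or $\nabla\psi_p$ costs at most $c_0q$, where $c_0$ depends only on $a,b,d$. Following [2], we measure the work of an iteration by that of its gradient evaluation. Subsection 3.3 also counts the line search.

### 3.1 Progress in One Iteration

Let $E_i\triangleq\psi_p(x_i)-\psi_p^*$.

**Proposition 3.1.** *Suppose that Assumptions 3.1 and 3.2 hold and that $S\subset\mathbb R^d$ is bounded. There are $C\ge1$ and $\kappa\in(0,1)$ such that, for all $p\ge1$, $q\ge2$, and $x_0\in S$, Step 2 is well defined and yields*

$$E_0\le C,\qquad E_{i+1}\le(1-2m\alpha\lambda_i)E_i,\qquad \lambda_i\ge\kappa/p.\tag{10}$$

*If Step 2 stops at $x_i$, then $E_i=0$.*

**Proof.** Let $g=\nabla\psi_p(x)$. The left inequality in (6), together with (9) and (5), gives

$$\psi_p(x+h)-\psi_p(x)\ \ge\ -\|g\|\|h\|+\frac m2\|h\|^2\ \ge\ -\frac{\|g\|^2}{2m}\tag{11}$$

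for all $x,h\in\mathbb R^d$. Hence, $2mE_i\le\|g_i\|^2$. This proves the last assertion and, by (8), the second inequality in (10). Let $G$ bound all $\|\nabla f^j\|$ on $S$. Then $\|g_0\|\le G$ by (5), so the first inequality in (10) holds with $C\triangleq\max\{1,G^2/(2m)\}$.

Since $\psi_p(x_i)\le\psi_p(x_0)$, taking $x=x_0$ and $h=x_i-x_0$ in (11) shows that $\|x_i-x_0\|\le2G/m$. Let $B$ be a ball containing all points within distance $1+2G/m$ of $S$, and let $K$ be its constant in Assumption 3.2.

Now take $x=x_i$ and $h=-\lambda g$, where $0<\lambda\le(1-\alpha)/(2pK^2)$. Since $\|g\|\le K$, we have $\|h\|\le1/(pK)\le1$. The segment from $x$ to $x+h$ therefore lies in $B$, and

$$|\Delta_j|\le K\|h\|\le1/p,\qquad \Delta_j\le\langle\nabla f^j(x),h\rangle+\tfrac K2\|h\|^2 .$$

The right inequality in (6) then gives

$$\psi_p(x+h)-\psi_p(x)\le\langle g,h\rangle+2pK^2\|h\|^2=-\lambda(1-2pK^2\lambda)\|g\|^2\le-\alpha\lambda\|g\|^2 .$$

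Thus, every such $\lambda$ passes, and backtracking from one finds a stepsize as required in Step 2. Since $\lambda_i/\beta$ fails or $\lambda_i=1$, we obtain $\lambda_i\ge\kappa/p$ with $\kappa\triangleq\beta(1-\alpha)/(2K^2)$. □

### 3.2 Complexity

The following is Theorem 3.1 of [2], under our weaker assumptions.

**Theorem 3.1.** *Suppose that Assumptions 3.1–3.3 hold and that $S\subset\mathbb R^d$ is bounded. There are constants $c,c',t'\in(0,\infty)$ such that, for all $q\ge2$, $x_0\in S$, $\delta\in(0,1)$, and $t\in(0,t']$, Algorithm 3.1 reaches an iterate $x_n$ with $\psi(x_n)-\psi^*\le t$ using work at most (2).*

**Proof.** Let $t'\triangleq\log2$, so that $p\ge1$ and Proposition 3.1 applies, and let $c'\triangleq eC$. Let $n$ be the first index with $E_n\le\delta t$, which exists by Proposition 3.1. By (4),

$$\psi(x_n)-\psi^*\le E_n+(\log q)/p\le t.$$

If $n\ge1$, then (10) gives

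$$\delta t<E_{n-1}\le C\exp\Big(-2m\alpha\sum_{i=0}^{n-2}\lambda_i\Big).$$

It also gives $2m\alpha\lambda_{n-1}\le1$, because $E_n\ge0$. Consequently,

$$\frac{\kappa n}{p}\ \le\ \sum_{i=0}^{n-1}\lambda_i\ \le\ \frac1{2m\alpha}\log\frac{c'}{\delta t}.\tag{12}$$

This holds for $n=0$ as well, since $\log(c'/(\delta t))\ge1$. The work is at most $c_0qn$. By (12) and the choice of $p$, this is at most (2) with $c\triangleq c_0/(2m\alpha\kappa)$. □

### 3.3 Cost of the Line Search

Each test of (8) requires an evaluation of $\psi_p$, and one iteration may need on the order of $\log p$ tests. The count in [2] omits them. We show that (12) accounts for them under the following *warm-started* search.

Begin with $\lambda_{i-1}$, where $\lambda_{-1}\triangleq1$ and $k_{-1}\triangleq0$. If it fails, multiply by $\beta$ until the stepsize passes. If it passes, divide by $\beta$ as long as the result passes and respects the cap, if there is one. The search is finite because, by (11), no stepsize above $2/m$ passes when $g_i\ne0$.

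Such two-way searches are well known; see for example [11]. A bound for a related search, logarithmic in the condition number per iteration, is given in [12]. The idea of charging trials to the progress they produce appears, in a different setting, in Lemma B.5 of [13].

**Corollary 3.1.** *With the warm-started search, Theorem 3.1 remains true when the work includes every test of (8).*

**Proof.** Iteration $i$ makes at most $|k_i-k_{i-1}|+2$ tests. Since $\lambda_{i-1},\lambda_i\ge\kappa/p$, the mean value theorem gives

$$|k_i-k_{i-1}|\log(1/\beta)=|\log\lambda_i-\log\lambda_{i-1}|\le\frac p\kappa(\lambda_i+\lambda_{i-1}).$$

The total number of tests is therefore at most

$$2n+\frac{p}{\kappa\log(1/\beta)}\Big(1+2\sum_{i=0}^{n-1}\lambda_i\Big).$$

By (12), this is at most a constant times $p\log(c'/(\delta t))$. Each test costs $O(q)$. □

Some condition on the search is necessary. Appendix A shows that (2) can fail if all tests are counted and every search restarts from one.

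### 3.4 Rate of Convergence

Suppose now that Step 2 runs for $n$ iterations with an arbitrary precision $p_n\ge1$, and that $t_0\triangleq\psi(x_0)-\psi^*>0$. Let $k\triangleq2m\alpha\kappa$. Since $m\le K$ and $K\ge1$, we have $k\in(0,1/4)$. By (10), $E_n\le(1-k/p_n)^nE_0$. Two applications of (4) then give

$$\psi(x_n)-\psi^*\le e_n\triangleq t_0\Big(1-\frac k{p_n}\Big)^n+\frac{2\log q}{p_n}.\tag{13}$$

Theorem 3.4 of [2], proved there in an appendix, describes the decay of this error bound. It too has a short proof, valid for any $k\in(0,1)$.

**Theorem 3.2.** *Let $e_n$ be as in (13).*

*(i) Every choice of $p_n\ge1$ gives $\liminf_{n\to\infty}\log e_n/\log n\ge-1$.*

*(ii) The choice $p_n=\zeta n/\log n$, $\zeta\in(0,k]$, gives $\log e_n/\log n\to-1$.*

*(iii) The choice $p_n=n^{1-\nu}/\log n$, $\nu\in(0,1)$, gives $\log e_n/\log n\to-1+\nu$.*

**Proof.** If $p_n\le n$, then $e_n\ge(2\log q)/n$. If $p_n>n$, then Bernoulli's inequality gives $e_n\ge t_0(1-k)$. This proves (i).

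In (ii) and (iii), $1\le p_n\le kn/\log n\le n$ for large $n$, so that $(1-k/p_n)^n\le e^{-kn/p_n}\le1/n\le1/p_n$. Hence,

$$2\log q\le p_ne_n\le t_0+2\log q.$$

Thus $\log e_n=-\log p_n+O(1)$, and both limits follow. □

## 4 Conclusions

The complexity theorem of Pee and Royset follows from the two scalar estimates in (6), without a Hessian or an external convergence theorem. The argument gives explicit constants and applies to strongly convex functions whose gradients are locally bounded and Lipschitz, uniformly in $j$. Because it bounds the sum of the stepsizes, it also gives the same order of work when a warm-started line search is counted in full.

## Appendix A. Restarted Line Search

This example is not needed for the results above. It shows that Corollary 3.1 does not extend to a search that tries $1,\beta,\beta^2,\dots$ in every iteration.

Let $d=q=2$, $\alpha=\beta=1/10$, $S=[0,1]^2$, and $x=(u,v)$. Let $f^1(x)=\|x\|^2/2+u$ and $f^j(x)=\|x\|^2/2-u$ for $j\ge2$. These functions satisfy the hypotheses of [2], and $\psi^*=0$. Take $p=4\cdot10^r$ for an integer $r\ge3$, and $x_0=(2/p,\,0.7)$. With $w\triangleq pu$ and $L(w)\triangleq\log(2\cosh w)$,

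$$\psi_p(x)=\tfrac12\|x\|^2+L(w)/p,\qquad g=\nabla\psi_p(x)=(\gamma,v),\qquad\gamma\triangleq\tanh w+w/p .$$

The function $L$ is even and 1-Lipschitz, and $|w|\le L(w)\le|w|+1$.

Suppose that $|w|\in[1.8,2]$ and $v\in[0.5,0.7]$. We claim that the search selects $\lambda=4/p$ and that the next iterate again has $|w|\in[1.8,2]$. By symmetry, assume that $w>0$. Then $\gamma\in[0.94,0.97]$, $0\le u\gamma\le0.001$, and $\|g\|^2\le1.5$. For $\lambda=s/p$,

$$D(s)\triangleq p\big[\psi_p(x-\lambda g)-\psi_p(x)\big]=L(w-s\gamma)-L(w)-s(u\gamma+v^2)+\frac{s^2\|g\|^2}{2p}.$$

The first $r$ trials have $s\ge40$. They fail because

$$D(s)\ge(0.94s-2)-3-0.5s>0.$$

The next trial has $s=4$. On $[1.8,2]$, the function $4\tanh w-w$ is decreasing with values in $[1.85,1.99]$, and $4w/p\le0.002$. Hence, $|w-4\gamma|\in[1.8,2]$ and

$$D(4)\le0.2-1+0.003<-0.6\le-4\alpha\|g\|^2 .$$

This trial passes, which proves the claim.

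By induction, for all $i\le p/14$,

$$v_i=0.7(1-4/p)^i\ge0.7(1-4i/p)\ge0.5,$$

and therefore $\psi(x_i)-\psi^*\ge1/8$. Reaching any tolerance $t<1/8$ thus takes at least $(r+1)p/14$ tests.

Fix any such $t$ and let $r\to\infty$, with $\delta=1-(\log2)/(pt)$ so that Step 1 produces this $p$. Then $\delta\to1$, and (2) is $O(p)$ for any constants $c,c'$. The number of tests grows at least in proportion to $p\log p$, so it eventually exceeds (2). □
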